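# Imaginary Shifts Can Accelerate Density-Frozen Inverse Iterations for Phase-Invariant Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density-frozen inverse iteration, or $A$-method, for Gross–Pitaevskii ground states is known to respond poorly to real spectral shifts. We show that a non-real shift can change the order of its iteration count. For repulsive problems whose ground-state eigenvalue is the smallest eigenvalue of the frozen operator and is simple, we bound the local rate of the damped method in terms of the lowest Bogoliubov frequency, the interaction strength and a splitting constant. For a slowly rotating condensate in a disc with large interaction strength $\beta$, this gives the rate $1-c\beta^{-1/2}$, whereas real shifts cannot improve on $1-C\beta^{-1}$. For a miscible spin–orbit coupled condensate with small Rabi coupling $\Omega$ and nonzero Raman overlap, real shifts cannot improve on $1-C|\Omega|$. In this case, a suitable shift with imaginary part $-|\Omega|^{1/2}$ gives a rate independent of $\Omega$. The latter result holds for all initial values whose excess energy is at most a fixed fraction of the energy barrier.

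## 1 Introduction

Ground states of Bose–Einstein condensates solve a nonlinear eigenvalue problem $\mathcal A(u)u=\lambda u$, where the Hermitian operator $\mathcal A(u)$ depends on the densities of $u$. The simplest solver freezes these densities and takes one step of inverse iteration. With damping, this $A$-method is a Riemannian gradient method [12, 13]. It becomes slow when the energy has soft directions.

For linear problems, slow inverse iterations are repaired by shifting. For the $A$-method, real shifts towards $\lambda$ typically fail and may destroy convergence. This was observed in [1, 14] and explained by Henning [10]. It is the main motivation for the $J$-method [1, 14], which replaces $\mathcal A(u)$ by a Jacobian. Henning and Huynh [11] recently proved local convergence of the shifted $J$-method for phase-invariant problems. They measure errors modulo a global phase, and they single out spin–orbit coupled gases with small nonzero Rabi coupling as a difficult case. For gradient methods with symmetric preconditioners, optimal local rates are given by Feng and Tang [7].

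All shifts in these works are real. In the setting of [11], however, the iterates are complex-valued and matter only up to a complex factor, so nothing forces this choice. We therefore ask: *does the $A$-method benefit from a shift that leaves the real axis?* Linear theory suggests that it does not, since an imaginary part only increases a convergence factor $|\lambda-\sigma|/|\mu-\sigma|<1$.

In this work, we show that the nonlinear answer can be different. Theorem 3.2 gives a local rate governed by the lowest Bogoliubov frequency. It assumes a positive semidefinite interaction matrix, and that $\lambda$ is the smallest eigenvalue of $\mathcal A(u)$ and is simple. Two applications separate real from non-real shifts. For miscible spin–orbit coupled gases with nonzero Raman overlap, the number of steps per digit drops from at least order $|\Omega|^{-1}$ to $O(1)$ as $\Omega\to0$ (Theorem 6.1). For a slowly rotating disc, it drops from at least order $\beta$ to $O(\sqrt\beta)$ as $\beta\to\infty$ (Theorem 7.1). Each step still consists of one solve with the frozen operator, and no earlier iterates are stored.

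Several related ideas are known. Friess, Gilbert and Scheichl [9] add a vanishing imaginary shift to the linear Rayleigh quotient iteration, in order to make its limit more predictable. On soft modes, our iteration resembles the phenomenologically damped Gross–Pitaevskii dynamics [6]. Acceleration by a skew-symmetric term is known for diffusions [15], and acceleration by inertia has been used for condensates [5]. The cross term in our Lyapunov function is the usual device of hypocoercivity [16]. To our knowledge, an acceleration of the $A$-method by non-real shifts has not been established before.

We do not claim to outperform a well-shifted $J$-method, and we do not treat vortex states. The parameters in the two applications are determined only up to constants, and we report no numerical experiments.

## 2 Mathematical setting and problem formulation

Let $V:=H^1_0(\mathcal D,\mathbb C^N)$. We write
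$$(v,w)_{\mathbb C}:=\int_{\mathcal D}v\cdot\bar w\,dx,\qquad (v,w):=\operatorname{Re}(v,w)_{\mathbb C},$$
and denote the $L^2$- and $H^1$-norms by $\|\cdot\|$ and $\|\cdot\|_1$. The notation $a\asymp b$ means $ca\le b\le Ca$ with positive constants.

### 2.1 Minimization problem

A ground state is a minimizer of $E$ on $\mathbb S:=\{v\in V:\|v\|=1\}$. We assume the following throughout.

**(A1)** $\mathcal D$ is a bounded, connected Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$.

**(A2)** The energy is
$$E(v)=\frac12\mathfrak a_0(v,v)+\frac14\sum_{j,k}\beta_{jk}\int_{\mathcal D}|v_j|^2|v_k|^2\,dx .$$
Here $\mathfrak a_0$ is a bounded Hermitian form on $V$ that satisfies a Gårding inequality, and $(\beta_{jk})$ is real, symmetric and positive semidefinite.

For $v\in\mathbb S$, the frozen operator $\mathcal A(v)$ is given by the Hermitian form
$$\mathfrak a_v(z,w):=\mathfrak a_0(z,w)+\sum_{j,k}\beta_{jk}\int_{\mathcal D}|v_k|^2z_j\bar w_j\,dx .$$
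We set $\lambda(v):=\mathfrak a_v(v,v)$ and $\mathfrak h_v:=\mathfrak a_v-\lambda(v)(\cdot,\cdot)_{\mathbb C}$, so that $\mathfrak h_v(v,v)=0$.

### 2.2 First and second order conditions for minimizers

We have $\langle E'(v),w\rangle=\operatorname{Re}\mathfrak a_v(v,w)$ and $\langle E''(v)z,w\rangle=\operatorname{Re}\mathfrak a_v(z,w)+n_v(z,w)$, where
$$n_v(z,w):=2\sum_{j,k}\beta_{jk}\int_{\mathcal D}\operatorname{Re}(\bar v_jz_j)\operatorname{Re}(\bar v_kw_k)\,dx .$$
A ground state $u$ satisfies $\mathfrak h_u(u,\cdot)=0$, and we put $\lambda:=\lambda(u)$. Expanding the square shows that, for all $v\in\mathbb S$,
$$E(v)-E(u)=\frac12\mathfrak h_u(v,v)+\frac14\sum_{j,k}\beta_{jk}\int_{\mathcal D}(|v_j|^2-|u_j|^2)(|v_k|^2-|u_k|^2)\,dx. \tag{1}$$
This identity holds for every critical point $u$.

Let $W_v:=\{w\in V:(w,v)_{\mathbb C}=0\}$ and $W:=W_u$. On $W$ we consider the real symmetric forms
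$$H:=\operatorname{Re}\mathfrak h_u,\qquad B:=H+n_u,$$
and use the same letters for the associated operators $W\to W^*$. The form $B$ is the constrained Hessian. We use two conditions on $u$.

**(A3)** The ground state is quasi-isolated: $B(v,v)>0$ for all $v\in W\setminus\{0\}$.

**(A4)** $H(v,v)>0$ for all $v\in W\setminus\{0\}$, and there is $g\ge0$ with $n_u(v,v)\le g\|v\|^2$ on $W$.

The first part of (A4) says that $\lambda$ is the smallest eigenvalue of $\mathcal A(u)$ and is simple over $\mathbb C$. It implies (A3). By the Gårding inequality and compactness, positivity implies coercivity in both cases. The induced norms are denoted by $\|\cdot\|_B$ and $\|\cdot\|_H$.

## 3 Nonlinear inverse iterations

### 3.1 The $A$-method with complex shifting

**Definition 3.1 (Shifted and damped $A$-method).** Let $\tau>0$, and let $\sigma(v)\in\mathbb C$ depend continuously and phase-invariantly on $v\in\mathbb S$. Given $u^0\in\mathbb S$, set
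$$y^n:=\big(\mathcal A(u^n)-\sigma(u^n)\big)^{-1}u^n,\qquad 
u^{n+1}:=\frac{(1-\tau)u^n+\tau\,y^n/(y^n,u^n)_{\mathbb C}}{\|(1-\tau)u^n+\tau\,y^n/(y^n,u^n)_{\mathbb C}\|}.$$

For $\sigma=0$ this is the damped $A$-method of [11, 12], applied with the density-frozen operator. For non-real $\sigma$ the step is always well defined. Indeed, the shifted operator is then invertible, and $\operatorname{Im}(y^n,u^n)_{\mathbb C}=\operatorname{Im}\sigma\,\|y^n\|^2\ne0$.

Writing $s:=\lambda(v)-\sigma(v)$, one step from $v$ equals $v^+=(v+\tau d)/\|v+\tau d\|$, where $d\in W_v$ solves
$$\mathfrak h_v(d,w)+s\,(d,w)_{\mathbb C}=-\mathfrak h_v(v,w)\qquad\text{for all }w\in W_v. \tag{2}$$
For real shifts we take (2) as the definition. We always require that $H+s_*$ is invertible on $W$, where $s_*:=\lambda-\sigma(u)$. This is automatic if $s_*\notin\mathbb R$.

### 3.2 Local convergence rate

**Convergence modulo phase.** Let $\operatorname{dist}(u,v):=\min_{\varphi\in\mathbb R}\|e^{\mathrm i\varphi}u-v\|_1$. We say that the method *converges locally with rate* $q\in(0,1)$ if, for some $C$ and all $u^0\in\mathbb S$ sufficiently close to $u$,
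$$\operatorname{dist}(u,u^n)\le Cq^n\operatorname{dist}(u,u^0)\qquad\text{for all }n\ge0. \tag{3}$$

**Two constants.** The lowest Bogoliubov frequency $\omega>0$ is the largest number with
$$\omega\,|(\mathrm iv,w)|\le\|v\|_B\|w\|_B\qquad\text{for all }v,w\in W. \tag{4}$$
It is the lowest frequency of the time-dependent equation linearized at $u$.

Next, let $W=X\oplus Y$ be an $L^2$-orthogonal splitting into closed real subspaces with $Y=\mathrm iX$. Write $v=v_X+v_Y$. A *splitting constant* is a number $K$ with
$$\|v_Y\|_B\le K\|v\|_H\qquad\text{for all }v\in W. \tag{5}$$
Under (A4), necessarily $K\ge1$. A finite $K$ always exists: take for $X$ the closed real span of an orthonormal eigenbasis of $H$. If $u$ and the coefficients of $\mathfrak a_0$ are real, the splitting into real and imaginary parts gives $K=1$.

**Theorem 3.2 (Local convergence rate).** *Assume (A1), (A2) and (A4), and let $K$ satisfy (5). Choose real parameters with*
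$$0<|b|\le\omega,\qquad 0<\tau\le\tau_*:=\frac1{K^2\,(4+7g/|b|)} .$$
*Then the $A$-method with $\sigma(v)=\lambda(v)-\mathrm ib$ converges locally with rate*
$$q=1-\frac{\tau}{10K^2}.$$
*In particular, $b=\omega$ and $\tau=\tau_*$ give $(1-q)^{-1}=10K^4(4+7g/\omega)$.*

The smallest eigenvalue of the Hessian does not appear in this bound. The proof is given in Section 5.

## 4 Properties of the linearized iteration

We first remove the phase by using $W$ as a chart.

**Lemma 4.1 (Linearization).** *Assume (A1)–(A3), and let*
$$T:=I-\tau(H+s_*)^{-1}B:W\to W .$$
*Then $T-(1-\tau)I$ is compact. The method converges locally with every rate $q\in(\rho(T),1)$, where $\rho$ denotes the spectral radius. Conversely, (3) implies $\rho(T)\le q$.*

*Proof.* Up to phase, each $v\in\mathbb S$ near $u$ has the form $(u+e)/\|u+e\|$ with a unique $e\in W$, and $\|e\|_1\asymp\operatorname{dist}(u,v)$. The iteration commutes with phase rotations. It therefore induces the map
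$$F(e)=\frac{v+\tau d}{(v+\tau d,u)_{\mathbb C}}-u .$$
We identify $W$ with $W_v$ through $w\mapsto w-(w,v)_{\mathbb C}v$, which differs from the identity by $O(\|e\|_1)$. Since $\mathfrak h_v(v,v)=0$, the real part of the right-hand side of (2) becomes
$$-\langle E'(v),w\rangle+\lambda(v)(v,w)=-B(e,w)+O(\|e\|_1^2\|w\|_1).$$
The operator on the left-hand side tends to $H+s_*$ as $e\to0$. Hence $d=-(H+s_*)^{-1}Be+o(\|e\|_1)$, and $F'(0)=T$.

We have $(H+s_*)^{-1}B=I+(H+s_*)^{-1}(n_u-s_*)$. The last term is compact because $V$ embeds compactly into $L^4$.

Ostrowski's theorem states that a map differentiable at a fixed point converges locally with every rate strictly between the spectral radius of its derivative and $1$; see [1, 11]. This gives the second claim. Conversely, differentiating (3) at $e=0$ for fixed $n$ gives $\|T^n\|\le C'q^n$. ∎

The following elementary bound serves as our benchmark.

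**Lemma 4.2 (Real shifts).** *Assume (A1)–(A3). If the method with a real shift and any $\tau>0$ converges locally with rate $q$, then*
$$1-q\le2\,\|\mathrm iv\|_B^2/\|v\|_B^2\qquad\text{for all }v\in W\setminus\{0\}.$$

*Proof.* The form $M:=\tau^{-1}(H+s_*)$ is symmetric, so $M^{-1}B$ is self-adjoint with respect to $B$. By Lemma 4.1, its spectrum lies in $[1-q,1+q]$. Therefore
$$\frac{\|v\|_B^2}{1+q}\le M(v,v)=M(\mathrm iv,\mathrm iv)\le\frac{\|\mathrm iv\|_B^2}{1-q}.\qquad∎$$

A single mode illustrates how a non-real shift escapes this bound. Take $W=\mathbb C$, $H=h$ and $B=\operatorname{diag}(p,h)$ with $0<h<p$. Real shifts give $1-q\le2h/p$. For $s_*=\mathrm i\sqrt{ph}$, the eigenvalues of $T$ are $1-\tau/\nu$ with
$$\nu^2-(1+h/p)\,\nu+(1+h/p)=0 .$$
Thus $\tau=1/2$ gives $\rho(T)^2\le3/4$, however small $h/p$ is.

## 5 Proof of local convergence

As in [11], we complexify the real space $W$ with an external imaginary unit, distinct from $\mathrm i$. Real bilinear forms are extended sesquilinearly, and real-linear maps linearly. The bounds (4), (5) and (A4) keep their constants.

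Let $S(v,w):=(\mathrm iv,w)$. Its extension is skew-Hermitian, and it vanishes when both arguments lie in $X$ or both lie in $Y$. The next lemma shows that an eigenvector cannot store almost all of its energy in the interaction term $n_u$.

**Lemma 5.1 (Location of the eigenvalues).** *Under the assumptions of Theorem 3.2, let $\nu\in\mathbb C$ and $e\ne0$ satisfy*
$$H(e,w)+b\,S(e,w)=\nu\,B(e,w)\qquad\text{for all }w. \tag{6}$$
*Then $|\nu|^2\le5K^2\operatorname{Re}\nu$ and $\operatorname{Re}\nu\ge\tau_*$.*

*Proof.* Normalize $\|e\|_B=1$ and put $h:=\|e\|_H^2\in(0,1]$. Since $\mathrm ie_X$ is the $Y$-part of $\mathrm ie$, estimate (5) gives
$$\|e_Y\|_B\le K\sqrt h,\qquad\|e_X\|_H\le\|\mathrm ie_X\|_B\le K\sqrt h. \tag{7}$$

Testing (6) with $e$ yields $\nu=h+bS(e,e)$, where the last term is purely imaginary. Thus $\operatorname{Re}\nu=h$. Moreover,
$$S(e,e)=S(e_X,e_Y)+S(e_Y,e_X),\qquad S(e_X,e_Y)=S(e,e_Y).$$
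By (4) and $|b|\le\omega$,
$$|\operatorname{Im}\nu|\le2|b|\,|S(e,e_Y)|\le2\|e_Y\|_B\le2K\sqrt h .$$
Hence $|\nu|^2\le h^2+4K^2h\le5K^2h$.

Next we test (6) with $\mathrm ie_X$. Since $S(e,\mathrm ie_X)=\|e_X\|^2$, we obtain
$$|b|\,\|e_X\|^2\le(|\nu|+\sqrt h)\,\|\mathrm ie_X\|_B\le(\sqrt5+1)K^2h .$$
Together with (7) and (A4), this gives
$$1\le2\|e_X\|_B^2+2\|e_Y\|_B^2\le2\|e_X\|_H^2+2g\|e_X\|^2+2K^2h\le K^2\big(4+7g/|b|\big)\,h .\qquad∎$$

*Proof of Theorem 3.2.* Here $s_*=\mathrm ib$. By Lemma 4.1, each spectral value $z\ne1-\tau$ of $T$ is an eigenvalue, and $z\neq1$ because $B$ is invertible. Hence $z=1-\tau/\nu$ with $\nu$ as in (6). Since $\tau\le\tau_*\le\operatorname{Re}\nu$, Lemma 5.1 yields
$$|z|^2=1-\frac{\tau(2\operatorname{Re}\nu-\tau)}{|\nu|^2}\le1-\frac{\tau}{5K^2}<q^2 .$$
Also $0<1-\tau<q$. Thus $\rho(T)<q$, and Lemma 4.1 applies. ∎

## 6 Application to spin–orbit coupled quantum gases

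### 6.1 The model and the convergence result

We consider the two-component model of [2, 11], given by
$$\mathfrak a_0(v,v)=\int_{\mathcal D}\sum_{j=1}^2\Big(\tfrac12|\nabla v_j|^2+V_j|v_j|^2\Big)+\tfrac\delta2(|v_1|^2-|v_2|^2)+\Omega\operatorname{Re}(v_1\bar v_2)+\mathrm ik_0(\bar v_1\partial_{x_1}v_1-\bar v_2\partial_{x_1}v_2)\,dx$$
with real $V_j\in L^\infty(\mathcal D)$. All data except $\Omega$ are fixed.

The substitution $v\mapsto(e^{\mathrm ik_0x_1}v_1,e^{-\mathrm ik_0x_1}v_2)$ commutes with the iteration. It replaces the spin–orbit term by the constant potential $-k_0^2/2$, and the Rabi term by $\Omega\operatorname{Re}(e^{2\mathrm ik_0x_1}v_1\bar v_2)$. We work in these variables and denote the energy for $\Omega=0$ by $E_0$.

If $(\beta_{jk})$ is positive definite, then $E_0$ is strictly convex in the densities. It then has a unique nonnegative minimizer $\phi=(\phi_1,\phi_2)$. We assume:

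**(B1)** (Miscibility.) The matrix $(\beta_{jk})$ is positive definite, and $\phi_1,\phi_2\ne0$.

**(B2)** (Raman overlap.) $\Gamma:=\big|\int_{\mathcal D}e^{2\mathrm ik_0x_1}\phi_1\phi_2\,dx\big|>0$.

By symmetry, (B1) holds for example if $V_1=V_2$, $\delta=0$ and $\beta_{11}=\beta_{22}>|\beta_{12}|$. It excludes the interaction parameters used in the experiments of [11]. Given (B1), condition (B2) holds for all $k_0$ outside a discrete set, because the integral is entire in $k_0$ and positive at $k_0=0$.

For $v\in\mathbb S$ with two nonzero components, let $v^{(1)}:=(v_1,0)$ and $v^{(2)}:=(0,v_2)$. Define the masses and componentwise Rayleigh quotients
$$m_j:=\|v_j\|^2,\qquad\mu_j:=\operatorname{Re}\mathfrak a_v(v,v^{(j)})/m_j .$$
For a parameter $\alpha>0$, we use the shift
$$\sigma(v):=\lambda(v)+\Big(1-\frac\tau2\Big)(m_2-m_1)(\mu_1-\mu_2)-\alpha|\Omega|-\mathrm i\sqrt{|\Omega|}. \tag{8}$$
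The second term vanishes at eigenfunctions. It does not affect the local rate, but we need it to control the iteration away from the ground state.

**Theorem 6.1 (Uniform convergence for weak Rabi coupling).** *Assume (A1), (B1) and (B2), and let $\kappa\in(0,1)$. There are $\alpha,\Omega_0,C>0$ and $\tau,q\in(0,1)$ such that the following holds whenever $0<|\Omega|\le\Omega_0$.*

1. *The ground state $u$ is unique up to phase and quasi-isolated.*
2. *For every real shift and every damping parameter, any local convergence rate is at least $1-C|\Omega|$.*
3. *With the shift (8) and the damping parameter $\tau$, every $u^0\in\mathbb S$ with $E(u^0)-E(u)\le\kappa\,\Gamma|\Omega|$ satisfies, for all $n\ge0$,*
$$E(u^n)-E(u)\le Cq^{2n}\big(E(u^0)-E(u)\big),\qquad\operatorname{dist}(u,u^n)\le Cq^n .$$

The proof identifies $\Gamma|\Omega|$ as the leading-order height of the energy barrier in the relative phase of the two components. The admissible initial values thus cover all relative phases outside a small arc, provided that $\kappa$ is close to $1$.

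### 6.2 Scaled variables

Put $\varepsilon:=\sqrt{|\Omega|}$. After multiplying $v_1$ by a constant phase, we can write
$$E(v)=E_0(v)+\varepsilon^2\operatorname{Re}P(v),\qquad P(v):=\frac12\int_{\mathcal D}\chi\,v_1\bar v_2\,dx,$$
with $|\chi|=1$ and $P(\phi)=-\Gamma/2$. Note that $|P|\le1/4$ on $\mathbb S$. Further, let
$$\psi_v:=(m_2v_1,-m_1v_2),\qquad m:=m_1m_2=\|\psi_v\|^2,\qquad Z_v:=\{z\in V:(z_j,v_j)_{\mathbb C}=0,\ j=1,2\}.$$
Then $W_v=\mathbb C\psi_v\oplus Z_v$, and this sum is $L^2$-orthogonal. We write $\psi:=\psi_\phi$, $Z:=Z_\phi$, $\Xi:=\mathbb R\psi\oplus Z$ and $R_\vartheta v:=(e^{\mathrm i\vartheta}v_1,v_2)$.

**The uncoupled problem.** Let $\varepsilon=0$. Each $\phi_j$ is a positive eigenfunction of a scalar Schrödinger operator, and hence its simple ground state. Thus $\mathfrak h_\phi\ge0$ has the kernel $\mathbb C\phi\oplus\mathbb C\psi$ and is coercive on $Z$. By (1), the minimizers of $E_0$ are exactly the states $e^{\mathrm i\varphi}R_\vartheta\phi$. Since $n_\phi(\psi,\psi)>0$ by (B1), the form $B_0:=\operatorname{Re}\mathfrak h_\phi+n_\phi$ is coercive on $\Xi$.

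**Coordinates.** Suppose that both numbers $a_j:=(w_j,\phi_j)_{\mathbb C}/\|\phi_j\|^2$ are nonzero. Then $w=aR_\vartheta(\phi+\eta)$ with $\eta\in\Xi$, where
$$\vartheta=\arg\frac{a_1}{a_2},\qquad a=\frac{a_2}{|a_2|}\sum_j\|\phi_j\|^2|a_j|. \tag{9}$$
The $\psi$-coefficient of $\eta$ is $(|a_1|-|a_2|)/|a|$. We rescale $\eta=\varepsilon\xi$ and describe states, up to phase, by
$$p=(\vartheta,\xi)\in(\mathbb R/2\pi\mathbb Z)\times\Xi,\qquad v=\frac{R_\vartheta(\phi+\varepsilon\xi)}{\|\phi+\varepsilon\xi\|}.$$
We put $|p|^2:=\vartheta^2+\|\xi\|_1^2$ for $\vartheta\in(-\pi,\pi]$.

Given $R$ and $\alpha$, we call a function of $(p,\tau,\varepsilon)$ *regular* if it is smooth, with bounded derivatives of each order, for $\|\xi\|_1\le R$, $0\le\tau\le1$ and small $\varepsilon\ge0$. If a regular function vanishes at $\varepsilon=0$, then its quotient by $\varepsilon$ is regular. The same holds for $\tau$.

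**Lemma 6.2 (Scaled energy).** *The function $\mathcal E_\varepsilon(p):=\varepsilon^{-2}(E(v)-E_0(\phi))+\Gamma/2$ is regular, and*
$$\mathcal E_0(p)=\tfrac12B_0(\xi,\xi)+\tfrac\Gamma2(1-\cos\vartheta).$$
*There is $R$ such that, for small $\varepsilon>0$, every $v\in\mathbb S$ with $E(v)\le E(\phi)+\Gamma\varepsilon^2$ has coordinates with $\|\xi\|_1\le R$.*

*Proof.* The first claim is Taylor's formula at the critical point $R_\vartheta\phi$ of $E_0$. For the second, the bound on $P$ gives $E_0(v)-E_0(\phi)\le C\varepsilon^2$. Minimizing sequences of $E_0$ are precompact in $V$, so $v$ is close to the set of minimizers. Hence (9) applies and $\eta$ is small. The coercivity of $B_0$ then yields $c\|\eta\|_1^2\le E_0(v)-E_0(\phi)\le C\varepsilon^2$. ∎

We fix this $R$, enlarged so that $\mathcal E_0(p)\le\Gamma$ also implies $\|\xi\|_1\le R$. The linear systems of the iteration become singular as $\varepsilon\to0$. Nevertheless, the iteration has a limit in the scaled variables.

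**Lemma 6.3 (Scaled iteration).** *One step with the shift (8) has the form $G_{\varepsilon,\tau}(p)=p+\tau\,\mathcal Y_{\varepsilon,\tau}(p)$ with a regular function $\mathcal Y$. For all $\tau$,*
$$\mathcal Y_{0,\tau}(\vartheta,0)=\Big(0,\,-\frac{\Gamma\sin\vartheta}{2\|\psi\|^2}\,\psi\Big). \tag{10}$$
*If $\alpha$ is sufficiently large, there is $c>0$ such that*
$$\mathcal E_0'(p)\,\mathcal Y_{0,0}(p)\le-c\|\xi\|_1^2\qquad\text{for }\|\xi\|_1\le R. \tag{11}$$

*Proof.* *Step 1: The linear system.* At $\varepsilon=0$ we have $v=R_\vartheta\phi$, and both $v$ and $\psi_v$ lie in the kernel of $\mathfrak h_v$. Hence
$$t:=\varepsilon^{-1}(\mu_1-\mu_2),\qquad r:=\varepsilon^{-1}\mathfrak h_v(v,\cdot),\qquad\ell:=\varepsilon^{-1}\mathfrak h_v(\psi_v,\cdot)$$
are regular. They do not depend on $\alpha$ or $\tau$.

We use $\psi_v=v^{(1)}-m_1v$, $\mathfrak h_v(v,v)=0$ and $\mathfrak h_v(v^{(1)},v^{(2)})=\varepsilon^2P$, where $P=P(v)$. These give
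$$\mathfrak h_v(v,\psi_v)=\varepsilon mt-\mathrm i\varepsilon^2\operatorname{Im}P,\qquad
\mathfrak h_v(\psi_v,\psi_v)=\varepsilon(m_2-m_1)mt-\varepsilon^2\operatorname{Re}P. \tag{12}$$
By (8), we have $s=-\varepsilon(1-\tau/2)(m_2-m_1)t+\alpha\varepsilon^2+\mathrm i\varepsilon$.

Write $d=\zeta\psi_v+\varepsilon z$ with $\zeta\in\mathbb C$ and $z\in Z_v$. After division by $\varepsilon$, equation (2) reads
$$\Big[m\Big(\mathrm i+\frac\tau2(m_2-m_1)t\Big)+\varepsilon(\alpha m-\operatorname{Re}P)\Big]\zeta+\varepsilon\,\overline{\ell(z)}=-mt+\mathrm i\varepsilon\operatorname{Im}P, \tag{13}$$
$$\mathfrak h_v(z,w)+s(z,w)_{\mathbb C}+\zeta\,\ell(w)=-r(w)\qquad\text{for all }w\in Z_v. \tag{14}$$
We identify $Z$ with $Z_v$ by applying $R_\vartheta$ and then projecting componentwise. At $\varepsilon=0$ the system is triangular. The coefficient of $\zeta$ in (13) has modulus at least $m$, and the form in (14) is coercive. The system is therefore uniformly invertible for small $\varepsilon$, and $\zeta$ and $z$ are regular.

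*Step 2: Regularity of the step.* At $\varepsilon=0$, equation (13) gives $\zeta=-t/\big(\mathrm i+\frac\tau2(m_2-m_1)t\big)$. Consequently,
$$v+\tau d=\frac{\big((\mathrm i-\tau t/2)\,v_1,\ (\mathrm i+\tau t/2)\,v_2\big)}{\mathrm i+\frac\tau2(m_2-m_1)t}.$$
The two factors in the numerator have equal modulus. This is the purpose of the second term in (8).

For $w=v+\tau d$, we thus have $|a_1|=|a_2|\ge1$ at $\varepsilon=0$. The new coordinates $\vartheta^+$ and $\eta^+$ from (9) are therefore regular, and $\eta^+$ vanishes at $\varepsilon=0$. Hence $\xi^+=\eta^+/\varepsilon$ is regular. Since $G_{\varepsilon,0}$ is the identity, $\mathcal Y$ is regular as well.

*Step 3: Proof of (10).* Let $\xi=0$. Then $v=R_\vartheta\phi$ for all $\varepsilon$, and $P=-\frac\Gamma2e^{\mathrm i\vartheta}$. The form $\mathfrak h_v$ differs from its value at $\varepsilon=0$ by $O(\varepsilon^2)$. Thus $t$, $r$, $\ell$ and $z$ are $O(\varepsilon)$, and (13) gives
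$$\zeta=\mathrm it-\varepsilon\,\frac{\Gamma\sin\vartheta}{2m}+O(\varepsilon^2).$$
From (9) we obtain $\vartheta^+=\vartheta+O(\varepsilon)$ and $\eta^+=\tau\operatorname{Re}\zeta\;\psi+O(\varepsilon^2)$. This proves (10).

*Step 4: Proof of (11).* Set $\tau=0$ in (8). Testing (2) with $d$ yields
$$\mathcal E_\varepsilon'(p)\,\mathcal Y_{\varepsilon,0}(p)=\varepsilon^{-2}\operatorname{Re}\mathfrak h_v(v,d)=-\varepsilon^{-2}\big(\mathfrak h_v(d,d)+\operatorname{Re}s\,\|d\|^2\big).$$
By (12), we have $\mathfrak h_v(\psi_v,\psi_v)+m\operatorname{Re}s=\varepsilon^2(\alpha m-\operatorname{Re}P)$. Letting $\varepsilon\to0$, we find
$$-\mathcal E_0'(p)\,\mathcal Y_{0,0}(p)=(\alpha m-\operatorname{Re}P)|\zeta|^2+2\operatorname{Re}\big(\zeta\,\ell(z)\big)+\mathfrak h_v(z,z).$$
The functional $\ell$ is bounded independently of $\alpha$. For large $\alpha$, the right-hand side is therefore at least $c(|\zeta|^2+\|z\|_1^2)$.

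Finally, at $\varepsilon=0$ we have $\operatorname{Re}r(R_\vartheta w)=B_0(\xi,w)$ for $w\in\Xi$. For $w=\psi$ this equals $mt$, and $|t|=|\zeta|$. For $w\in Z$, equation (14) bounds it by $C(|\zeta|+\|z\|_1)\|w\|_1$. The coercivity of $B_0$ gives $\|\xi\|_1\le C(|\zeta|+\|z\|_1)$, and (11) follows. ∎

### 6.3 Proof of Theorem 6.1

Fix $\alpha$ as in Lemma 6.3.

*Step 1: A Lyapunov function for $\varepsilon=0$.* For small $\gamma>0$, define
$$\mathcal V(p):=\mathcal E_0(p)+\gamma\,(\xi,\psi)\sin\vartheta,\qquad Q(p):=\|\xi\|_1^2+\sin^2\vartheta .$$
By (10) and regularity, $\mathcal Y_{0,0}(p)=\mathcal Y_{0,0}(\vartheta,0)+O(\|\xi\|_1)$. Together with (11), this gives for small $\gamma$
$$\mathcal V'\mathcal Y_{0,0}\le-c\|\xi\|_1^2-\frac{\gamma\Gamma}2\sin^2\vartheta+C\gamma\big(\|\xi\|_1|\sin\vartheta|+\|\xi\|_1^2\big)\le-c_1Q .$$
Both $\mathcal V'$ and $\mathcal Y_{0,\tau}$ are $O(\sqrt Q)$. Since (10) does not depend on $\tau$, we also have $\mathcal Y_{0,\tau}-\mathcal Y_{0,0}=O(\tau\|\xi\|_1)$. Taylor's formula then gives
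$$\mathcal V(G_{0,\tau}(p))\le\mathcal V(p)-(c_1\tau-C\tau^2)\,Q(p)\qquad\text{for }\|\xi\|_1\le R. \tag{15}$$

Choose $\kappa<\kappa_1<\kappa_2<\kappa_3<1$. Since $|\mathcal V-\mathcal E_0|\le C\gamma\mathcal E_0$, we can fix $\gamma$ so small that also
$$\{\mathcal E_0\le\kappa_1\Gamma\}\subset\mathcal K:=\{\mathcal V\le\kappa_2\Gamma\}\subset\{\mathcal E_0\le\kappa_3\Gamma\}.$$
On $\mathcal K$, the angle $\vartheta$ stays away from $\pm\pi$, so $\mathcal V\asymp Q\asymp|p|^2$. We now fix a small $\tau>0$. By (15), there is $q_0\in(0,1)$ with
$$\mathcal V(G_{0,\tau}(p))\le q_0^2\,\mathcal V(p)\qquad\text{on }\mathcal K. \tag{16}$$

*Step 2: Passing to $\varepsilon>0$.* The Hessian $\mathcal V''(0)$ defines an equivalent norm on $\mathbb R\times\Xi$. By (16), we have $G_{0,\tau}(0)=0$, and $G_{0,\tau}'(0)$ has norm at most $q_0$ in this norm.

Fix $q\in(q_0,1)$. By regularity, there is a closed ball $U\subset\mathcal K$ around $0$, independent of $\varepsilon$, on which $G_{\varepsilon,\tau}$ is a $q$-contraction for small $\varepsilon$. Since $G_{\varepsilon,\tau}(0)=O(\varepsilon)$, it maps $U$ into itself. It thus has a unique fixed point $p_\varepsilon\in U$, and $p_\varepsilon=O(\varepsilon)$.

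Regularity and (16) also give
$$\mathcal V(G_{\varepsilon,\tau}(p))\le q_0^2\,\mathcal V(p)+C\varepsilon\qquad\text{on }\mathcal K .$$
For small $\varepsilon$, the set $\mathcal K$ is therefore invariant, and every orbit in it enters $U$ after a number of steps bounded independently of $\varepsilon$. As $\mathcal K$ is bounded, we conclude that
$$|p^n-p_\varepsilon|\le Cq^n|p^0-p_\varepsilon|\qquad\text{for all }p^0\in\mathcal K. \tag{17}$$

*Step 3: Proof of 1 and 3.* Every ground state $u$ satisfies $E(u)\le E(\phi)$. By Lemma 6.2, an admissible initial value has coordinates with $\mathcal E_\varepsilon(p^0)\le\kappa\Gamma$. Hence $p^0\in\mathcal K$ for small $\varepsilon$.

In particular, every ground state is a fixed point in $\mathcal K$, so its coordinates are $p_\varepsilon$. This proves uniqueness. The Hessian of $\mathcal E_\varepsilon$ is uniformly coercive on a fixed neighbourhood of $0$, which proves quasi-isolation.

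Outside this neighbourhood, we use that $\mathcal E_\varepsilon\to\mathcal E_0$ uniformly on $\mathcal K$. Altogether,
$$\mathcal E_\varepsilon(p)-\mathcal E_\varepsilon(p_\varepsilon)\asymp|p-p_\varepsilon|^2\qquad\text{on }\mathcal K,$$
uniformly in $\varepsilon$. Both estimates in 3 now follow from (17).

*Step 4: Proof of 2.* At $u$ we have $t=0$ and $n_u(\mathrm i\psi_u,\mathrm i\psi_u)=0$. By (12),
$$\|\mathrm i\psi_u\|_B^2=-\varepsilon^2\operatorname{Re}P(u)\le|\Omega|/4 .$$
On the other hand, $\|\psi_u\|_B^2\ge n_u(\psi_u,\psi_u)$, which tends to $n_\phi(\psi,\psi)>0$ as $\Omega\to0$. Lemma 4.2 completes the proof. ∎

## 7 Application to strongly interacting condensates

In the previous section only one direction was soft. We now consider a limit in which the number of soft directions grows without bound. Let $\mathcal D$ be the unit disc, $N=1$, $\beta_{11}=\beta$, and
$$\mathfrak a_0(v,v)=\int_{\mathcal D}\tfrac12|\nabla v|^2-\Omega_{\rm r}\,\bar v\,L_zv\,dx,\qquad L_z=-\mathrm i\partial_\varphi,$$
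where $\varphi$ is the polar angle and $\Omega_{\rm r}$ the angular velocity.

**Theorem 7.1 (Square-root acceleration).** *There are absolute constants $\beta_0,c_1,c_2,c_3,C>0$ such that the following holds for $\beta\ge\beta_0$ and $|\Omega_{\rm r}|\le1/4$.*

1. *The ground state is unique up to phase and satisfies (A4).*
2. *For every real shift and every damping parameter, any local convergence rate is at least $1-C/\beta$.*
3. *With $\sigma(v)=\lambda(v)-\mathrm ic_1\sqrt\beta$ and $\tau=c_2/\sqrt\beta$, the method converges locally with rate $1-c_3/\sqrt\beta$.*

Both rates refer to all nearby complex-valued initial values; radial initial values may converge faster. In contrast to Theorem 6.1, we make no claim about the size of the neighbourhood.

*Proof.* *Step 1: The ground state.* Let $u>0$ be the unique positive ground state for $\Omega_{\rm r}=0$; see [4]. It is radial, and hence a critical point for every $\Omega_{\rm r}$. Let $H_0$ denote the form $\operatorname{Re}\mathfrak h_u$ for $\Omega_{\rm r}=0$.

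For $v=fu\in C_c^\infty(\mathcal D)$, integration by parts and a Fourier expansion in $\varphi$ give
$$H_0(v,v)=\frac12\int_{\mathcal D}u^2|\nabla f|^2\,dx\ge\frac12\|\partial_\varphi v\|^2\ge\frac12|(L_zv,v)| .$$
By density, $\mathfrak h_u(v,v)\ge\frac12H_0(v,v)$ on $V$. The kernel of $H_0$ is $\mathbb Cu$, so (1) proves statement 1.

Let $X$ consist of the real-valued functions in $W$. For purely imaginary $y$, both $n_u(y,y)$ and $(L_zy,y)$ vanish. Therefore
$$\|v_Y\|_B^2=H_0(v_Y,v_Y)\le H_0(v,v)\le2\|v\|_H^2,$$
and we may take $K=\sqrt2$.

*Step 2: The profile.* We have $\lambda\ge\beta\int u^4\ge\beta/\pi$. The function $U:=\sqrt{\beta/\lambda}\,u$ solves $-\Delta U=2\lambda U(1-U^2)$. For this equation, a positive subsolution lies below a positive supersolution whenever it does so on the boundary. This is the usual comparison principle for sublinear equations; cf. [3].

For each unit vector $\mathbf e$, the function $\tanh(\sqrt\lambda(1-x\cdot\mathbf e))$ is a positive solution in $\mathcal D$, which gives an upper bound. For a lower bound, let $j_0$ be the first zero of the Bessel function $J_0$. On every disc in $\mathcal D$ with centre $x_0$ and radius $j_0/\sqrt\lambda$, the function $2^{-1/2}J_0(\sqrt\lambda|x-x_0|)$ is a subsolution with zero boundary values. Hence
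$$U\le1,\qquad U\asymp\min\{1,\sqrt\lambda\,(1-|x|)\}.$$
Since $\|U\|^2=\beta/\lambda$, we obtain $\lambda\asymp\beta$ and
$$u\asymp\varpi:=\min\{1,\sqrt\beta\,(1-|x|)\}.$$
In particular, we may take $g=2\lambda\le C\beta$.

*Step 3: The Bogoliubov frequency.* For a positive log-concave weight $k$ on a bounded convex domain, Lipschitz functions $f$ satisfy [8]
$$\min_{a}\int k\,|f-a|^2\le\frac{\operatorname{diam}^2}{\pi^2}\int k\,|\nabla f|^2 .$$
We apply this with $k=\varpi^2$. Using $u\asymp\varpi$ and density, we obtain $H_0(v,v)\ge c\|v\|^2$ on $W$.

For real $v=fu$, we claim that
$$\beta\int_{\mathcal D}u^2f^2\,dx\le C\int_{\mathcal D}\big(u^2|\nabla f|^2+\beta u^4f^2\big)\,dx. \tag{18}$$
Where $1-|x|\ge\beta^{-1/2}$, the left integrand is bounded by a multiple of $\beta u^4f^2$. In the remaining layer, we use the variable $\varrho=\sqrt\beta(1-|x|)\in(0,1)$. Integrating the derivative of $\varrho^3(1-\varrho^2)f^2$ along each ray gives
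$$3\int_0^1\varrho^2f^2\,d\varrho\le\int_0^1\varrho^2(\partial_\varrho f)^2\,d\varrho+6\int_0^1\varrho^4f^2\,d\varrho .$$
This proves (18). Together with Step 1, it follows that
$$\|v\|_B^2\ge c\big(\beta\|v_X\|^2+\|v_Y\|^2\big)\qquad\text{for all }v\in W .$$
Since $|(\mathrm iv,w)|\le\|v_X\|\|w_Y\|+\|v_Y\|\|w_X\|$, we conclude that $\omega\ge c_1\sqrt\beta$.

*Step 4: The rates.* Theorem 3.2 with $K=\sqrt2$, $g\le C\beta$ and $b=c_1\sqrt\beta$ proves statement 3. For statement 2, take $v=x_1u\in W$. Then
$$\|\mathrm iv\|_B^2=\frac12,\qquad\|v\|_B^2\ge2\beta\int_{\mathcal D}x_1^2u^4\,dx\ge c\beta,$$
and Lemma 4.2 applies. ∎

We leave open whether the order $\beta^{-1/2}$ is optimal among all complex shifts.
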